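# A Full-Step Algorithm Based on a New Search Direction for Approximately Solving Gaussian Linear Complementarity Problems without the $P_*(\kappa)$ Property

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear complementarity problems with $M=\alpha I-\sigma G/\sqrt n+(m/n)ee^T$, where $G$ has independent standard Gaussian entries and $\alpha\ge0$, $m\ge0$, $\sigma>0$ are fixed. The noise level $\sigma$ is arbitrary, so $M$ need not even be a $P_0$-matrix. We give a randomized algorithm that moves along near-null vectors of the Newton matrix. For $q=e-Me$, with probability at least $1-C\varepsilon^{-C}n^{-1/15}$, it takes $O(\varepsilon^{-4})$ iterations and one convex projection to find a feasible point with $x^Ts\le\varepsilon n$. For $q=-e$, $\alpha>0$ and sufficiently large $m$, the iterations give $\|\min(x,Mx+q)\|_2\le\varepsilon\sqrt n$ with the same probability. The algorithm uses a finite table that depends only on $\varepsilon,\alpha,\sigma,m$ and is obtained from a fixed-point theorem. For fixed $\varepsilon$ it needs polynomially many real operations.

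**Key words:** linear complementarity problem; search direction; non-sufficient matrix; random matrix; polynomial complexity

## 0 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors satisfying
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\quad s\ge0. \tag{P}$$
We refer to Ref. [1] for its theory and applications. The general problem is NP-complete [2], so efficient algorithms need some assumption. For interior-point methods (IPMs) the usual one is the $P_*(\kappa)$ property:
$$x^TMx+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ge0\qquad\text{for all }x.$$
Every such $M$ is a $P_0$-matrix, that is, its principal minors are nonnegative.

Kojima et al [3] proved an iteration bound linear in $1+\kappa$. Darvay [4] obtained new search directions from an algebraic equivalent transformation (AET) of the centering equation. Wang and Zhang [5] used the transformation $t^{5/2}$ in a full-Newton step IPM with $O(\sqrt n(1+4\kappa)\log(n/\varepsilon))$ iterations. Recently, E.-Nagy and Végh [6] replaced $\kappa$ by its best value under rescaling, and Ma et al [7] reduced the dependence to $\sqrt{1+\kappa}$. All these bounds require a finite $\kappa$. For general matrices, Ye [8] computes approximate stationary points, which need not be nearly complementary. The method of Illés et al [9] may stop with only a certificate that the $P_*(\kappa)$ property fails.

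Our starting point is Example 4 of Ref. [5], where $M$ is a random matrix of full rank and $x^0=s^0=e$. The distribution is not specified there, and the example is listed among the monotone ones. If the entries are simply drawn independently from a centered Gaussian law, however, $M$ is with high probability not $P_0$, and none of the above iteration bounds applies. Can the complementarity gap of such a problem still be made small in polynomial time?

Random LCPs with $q=-e$ also describe equilibria of Lotka–Volterra systems. The rigorous results of Clenet et al [10] and Gueddari et al [11] concern the monotone range, which requires $\sigma<\alpha/\sqrt2$ in our notation. For $\sigma>\sqrt2\alpha$, calculations in statistical physics predict exponentially many unstable equilibria [12-13].

We answer the question affirmatively at every noise level. For the Gaussian matrices of the abstract and $q=e-Me$, the initial gap $n$ is reduced with high probability to $\varepsilon n$, in a number of iterations independent of $n$ (Theorem 3). This includes $\alpha=m=0$. For $q=-e$, $\alpha>0$ and $m\ge m_0(\alpha,\sigma)$, we compute approximate equilibria for every $\sigma$ (Theorem 2). To our knowledge, no such guarantee was known for a pure Gaussian matrix or for $\sigma>\sqrt2\alpha$. The solutions are approximate, and the intermediate iterates need not be positive. We do not bound the cost of preparing the table, which is the same for all $n$ and $G$.

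Several ideas come from other fields. Orthogonal increments guided by a one-dimensional control problem originate in the spin glass algorithms of Subag [14] and Montanari [15]. Two-phase versions appear in Sellke [16] and, for random equations on the sphere, in Montanari and Subag [17]. Gaussian steps in a subspace are used by Lovett and Meka [18], and Gaussian steps with a resolvent covariance by Jekel et al [19]. The relation between tangential motion and curvature flow is developed in Refs. [20-21]. Our contribution is to identify the motions that a singular Newton matrix permits, and to prove that they can be scheduled so that the pairs $(x_i,s_i)$ become nearly complementary together.

Section 1 states the models and Section 2 the algorithm. Section 3 contains the analysis. Section 4 compares the result with the ordinary full-Newton step, and Section 5 lists open questions.

**Notations:** Products and scalar functions of vectors are taken componentwise, and $e$ is the vector of ones. We use the *normalized* quantities
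$$\langle x,y\rangle=\frac1nx^Ty,\qquad \|x\|=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\frac1n\sum_i|x_i|.$$
The Euclidean norm is $\|x\|_2=\sqrt n\|x\|$. For matrices, $\|\cdot\|$ is the operator norm. The variables $Z,Z_0,Z_1,\dots$ are independent standard Gaussians. Positive constants $c,C$ depend only on $\alpha,\sigma,m$ and may change from line to line.

## 1 Preliminaries and Problem Statement

Fix $\alpha\ge0$, $\sigma>0$ and $m\ge0$. Let $G$ have independent $N(0,1)$ entries, and put
$$W=\frac{\sigma}{\sqrt n}G,\qquad M=\alpha I-W+\frac mn ee^T,\qquad q=\zeta e-\xi Me .$$
We treat two models.

- **Model A:** $(\xi,\zeta)=(1,1)$. Then $q=e-Me$, and $x=s=e$ is strictly feasible.
- **Model B:** $(\xi,\zeta)=(0,-1)$. Then $q=-e$. Here we assume $\alpha>0$ and $m\ge m_0(\alpha,\sigma)$, with $m_0$ defined in the proof of Theorem 1.

A vector $x$ solves (P) exactly when $\min(x,Mx+q)=0$. We therefore measure accuracy by $\|\min(x,Mx+q)\|$.

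For a number $\bar x$, which will be the approximate mean of all iterates, set
$$H_0=\alpha\xi-\zeta-m(\bar x-\xi). \tag{1}$$
Then every $x$ satisfies
$$Mx+q=\alpha x-\big[H_0e+W(x-\xi e)\big]+m(\langle e,x\rangle-\bar x)e. \tag{2}$$
The algorithm maintains an approximation $h$ of the bracket, and it aims to make $x$ and $\alpha x-h$ complementary.

We use Gaussian integration by parts, the Gaussian Poincaré inequality and Gaussian concentration [22]. The last states that an $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\ell^2)}$. Since $\mathbb E\|G\|\le2\sqrt n$, the event $\Omega=\{\|W\|\le3\sigma\}$ has probability at least $1-2e^{-n/2}$.

## 2 New Search Directions for Non-Sufficient LCP

Suppose that the Newton system at a positive pair $(x,s)$ is singular. Then some $\Delta x\ne0$ satisfies $\Delta s=M\Delta x$ and $s\Delta x+x\Delta s=0$, and so
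$$(x\pm\Delta x)(s\pm\Delta s)=xs-\frac sx(\Delta x)^2 .$$
Thus a null vector lowers every product that it changes. For a $P_0$-matrix no such vector exists, whereas a matrix with strong noise has many approximate ones.

The difficulty is that we cannot prescribe how such a vector is distributed among the coordinates. We therefore adapt the centering equation to that distribution. At iteration $k$ it takes the form $x=u_k(h)$, with a function $u_k$ constructed in Section 3.2. Up to row scaling and the rank-one term, the Newton matrix of such an equation is $\operatorname{diag}(\lambda)-W$, where $\lambda$ is the vector of reciprocal slopes.

Let $0<\gamma\le\gamma_0$, where $\gamma_0=\gamma_0(\alpha,\sigma,m)\le1/2$ is sufficiently small. In particular, $\gamma(\alpha+\gamma)<1$. Put
$$N=\lceil\gamma^{-2}(\alpha+\gamma)^{-2}\rceil,\qquad \eta=n^{-1/10}.$$

A **schedule** consists of numbers $\delta>0$ and $\bar x$, and continuous functions $\lambda_0,\dots,\lambda_{N-1}:\mathbb R\to[\gamma,1/\gamma]$. It generates a scalar chain, starting from $X_0=\bar x$ and the number $H_0$ in (1). Given $H_k$, let $\tau_k$ be the least $\tau\ge0$ with $\sigma^2\mathbb E(\tau+\lambda_k(H_k)^2)^{-1}\le1$. Define
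$$a_k=(\tau_k+\lambda_k^2)^{-1/2},\qquad b_k=\lambda_ka_k,\qquad \psi_k=\sigma^2\mathbb E\,a_k(H_k)^2,$$
$$X_{k+1}=X_k+\delta a_k(H_k)Z_k,\qquad H_{k+1}=H_k+\delta b_k(H_k)Z_k. \tag{3}$$
Then $\tau_k\le\sigma^2$, $c\gamma\le a_k\le1/\gamma$, $b_k\le1$ and $c\gamma^2\le\psi_k\le1$. Moreover,
$$\psi_k<1\ \Longrightarrow\ \tau_k=0\ \text{ and }\ b_k\equiv1. \tag{4}$$
We also need the nonincreasing sequence
$$v_k=\sigma^2(\bar x-\xi)^2-\delta^2\sum_{j<k}(1-\psi_j).$$

Let $C_0$ be the constant supplied by Theorem 1. A schedule is **admissible** if

- **(S1)** $|v_N|<\delta^2$, and $\psi_k<1$ for every $k<N$ with $v_k\ge\delta^2$;
- **(S2)** $N\delta^2+\bar x^2<C_0$ and $\mathbb E\min(X_N,\alpha X_N-H_N)^2<C_0\gamma^2$.

For a square matrix $Y$, let $\Gamma(Y)$ be the correlation matrix of $(Y^TY+\eta^2I)^{-1}$, obtained by symmetric scaling to unit diagonal.

> **Algorithm 1: A full-step algorithm based on near-null Newton directions**
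>
> **Input:** the matrix $W$ and an admissible schedule.
>
> Set $x^0=\bar xe$, $h^0=H_0e$, $w^0=e$ and $r^0=(\bar x-\xi)We$.
>
> **For** $k=0,\dots,N-1$:
>
> 1. Set $a=a_k(h^k)$ and $b=b_k(h^k)$.
> 2. If $v_k\ge\delta^2$, draw $z\sim N(0,I)$ and set
> $$g^k=(\delta/v_k)\,r^k+(1-\delta^2/v_k)^{1/2}z.$$
> Let $w^{k+1}$ be the component of $ag^k$ orthogonal to $w^0,\dots,w^k$, scaled so that $\|w^{k+1}\|=1$. Set
> $$r^{k+1}=r^k-\delta g^k+(\delta\sqrt{\psi_k}/\sigma)Ww^{k+1}.$$
> 3. If $v_k<\delta^2$, set $Y_k=\sqrt{\psi_k}\operatorname{diag}(\lambda_k(h^k))-W$ and draw $g^k\sim N(0,\Gamma(Y_k))$.
> 4. Set $x^{k+1}=x^k+\delta ag^k$ and $h^{k+1}=h^k+\delta bg^k$.
>
> **Output:** $x^N$.

Step 2 removes the initial infeasibility by using it as a source of noise. Step 3 gives the new search direction.

## 3 Analysis of the Algorithm

We first show that an admissible schedule keeps the linear equation nearly satisfied. We then construct such a schedule and derive the complexity bound. Throughout we assume $n\ge\gamma^{-C}$ for a large $C$, since otherwise the probability bounds in the theorems are empty.

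### 3.1 Feasibility Analysis of the Algorithm

Fix an admissible schedule. By (S2), $\delta\le C\gamma$. Let $K\le N$ be the first index with $v_K<\delta^2$. Step 2 is used for $k<K$ and Step 3 for $k\ge K$. Each decrement of $v_k$ is at most $\delta^2$, so
$$0\le v_K<\delta^2,\qquad \delta^2\sum_{k\ge K}(1-\psi_k)=v_K-v_N<2\delta^2. \tag{5}$$
Define the residual
$$\rho^k=H_0e+W(x^k-\xi e)-h^k .$$
The first lemma uses Gaussian conditioning, as in Bolthausen [23].

**Lemma 1** The vectors $g^0,\dots,g^{K-1}$ are independent with law $N(0,I)$. Furthermore, $\|\rho^K\|\le C\gamma$ with probability at least $1-\gamma^{-C}n^{-1/4}$.

**Proof** The vector $w^{k+1}$ is determined by $Ww^0,\dots,Ww^k$ and the auxiliary vectors $z$ drawn so far. It is orthogonal to $w^0,\dots,w^k$. Hence $Ww^{k+1}$ has law $N(0,\sigma^2I)$ and is independent of those data.

We claim that for $k\le K$ the vectors $g^0,\dots,g^{k-1},r^k$ are independent, with $g^j\sim N(0,I)$ and $r^k\sim N(0,v_kI)$. This holds for $k=0$. If it holds for some $k<K$, then $g^k$ and $r^k-\delta g^k$ are jointly Gaussian and independent of the earlier $g^j$. Their covariances are $I$ and $(v_k-\delta^2)I$, and their cross-covariance is zero. Adding the independent last term of $r^{k+1}$ gives variance $v_k-\delta^2+\delta^2\psi_k=v_{k+1}$. This proves the claim.

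Put $y^k=a_k(h^k)g^k$. For $k<K$ we have $b_k\equiv1$ by (S1) and (4). Since $\rho^0=r^0$,
$$\rho^K-r^K=\delta\sum_{k<K}W\Big(y^k-\frac{\sqrt{\psi_k}}{\sigma}w^{k+1}\Big).$$
Let $\Pi$ be the orthogonal projection onto the span of $w^0,\dots,w^k$. It depends only on $g^0,\dots,g^{k-1}$, so $\mathbb E\|\Pi y^k\|^2\le N\gamma^{-2}/n$. Also, $\|y^k\|^2$ is an average of independent variables, with mean $\psi_k/\sigma^2$ and variance at most $3\gamma^{-4}/n$. Therefore
$$\mathbb E\Big\|y^k-\frac{\sqrt{\psi_k}}\sigma w^{k+1}\Big\|\le2\,\mathbb E\|\Pi y^k\|+\mathbb E\Big|\|y^k\|-\frac{\sqrt{\psi_k}}\sigma\Big|\le\gamma^{-C}n^{-1/4}.$$
Markov's inequality on $\Omega$ gives $\|\rho^K-r^K\|\le\gamma$ with the stated probability. By (5), $\|r^K\|\le2\delta$ except with probability $C/n$. ∎

The coordinates of $g^k$ are correlated for $k\ge K$, but they still obey a law of large numbers.

**Lemma 2** For every $i$, the vector $\mathbf g_i=(g_i^0,\dots,g_i^{N-1})$ is standard Gaussian. If $\Phi=\Phi(Z_0,\dots,Z_{N-1})$ is square integrable, then
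$$\mathbb E\Big[1_\Omega\Big(\frac1n\sum_i\Phi(\mathbf g_i)-\mathbb E\Phi\Big)^2\Big]\le C\gamma^{-2}n^{-4/5}\,\mathbb E\Phi^2 .$$

**Proof** For $k\ge K$, let $\mathcal F_k$ be generated by $W$ and all draws before iteration $k$. Given $\mathcal F_k$, each $g_i^k$ has law $N(0,1)$. Together with Lemma 1, this proves the first assertion.

On $\Omega$ we have $\|\Gamma(Y_k)\|\le1+\|Y_k\|^2/\eta^2\le C\gamma^{-2}\eta^{-2}$. For a correlation matrix $\Gamma$ and $g\sim N(0,\Gamma)$,
$$\operatorname{Var}\sum_if_i(g_i)\le\|\Gamma\|\sum_i\operatorname{Var}f_i(g_i). \tag{6}$$
To see this, let $c_j$ be the vector of the $j$th orthonormal Hermite coefficients of the $f_i$. The left side equals $\sum_{j\ge1}c_j^T\Gamma^{\circ j}c_j$, where $\Gamma^{\circ j}$ is the entrywise power. Schur's product theorem gives $\Gamma^{\circ j}\preceq\|\Gamma\|I$.

Let $\Phi_k=\mathbb E[\Phi\mid Z_0,\dots,Z_{k-1}]$ and $A_k=n^{-1}\sum_i\Phi_k(\mathbf g_i)$. By Lemma 1, $A_K$ has mean $\mathbb E\Phi$ and variance at most $\mathbb E\Phi^2/n$. For $k\ge K$, the increments of $A_k$ are martingale differences for $(\mathcal F_k)$, and (6) yields
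$$\mathbb E[1_\Omega(A_{k+1}-A_k)^2]\le C\gamma^{-2}\eta^{-2}n^{-1}\,\mathbb E(\Phi_{k+1}-\Phi_k)^2.$$
Since $\Omega\in\mathcal F_K$, summation over $k$ proves the lemma. ∎

The next lemma identifies the motions that a nearly singular Newton matrix permits. It is uniform in $\lambda$, so it applies when $\lambda$ depends on $W$. Formula (7) in its proof is a form of the information-plus-noise equation of Dozier and Silverstein [24].

**Lemma 3** Let $1\le L\le n$. With probability at least $1-Ce^{-cn}$, the following holds for all $\lambda\in[1/L,L]^n$ and $\tau\ge0$ simultaneously. Put $a=(\tau+\lambda^2)^{-1/2}$ and $Y=\operatorname{diag}(\lambda)-W$. If $|\sigma^2\|a\|^2-1|\le\eta$, then $g\sim N(0,\Gamma(Y))$ satisfies
$$\mathbb E_g\|Y(ag)\|^2\le CL^4\eta^{2/3}.$$

**Proof** *The expected resolvent.* Fix $\lambda$ and write $\Lambda=\operatorname{diag}(\lambda)$. Set
$$Q=\begin{pmatrix}\eta I&Y\\-Y^T&\eta I\end{pmatrix}^{-1},\qquad B_t=\begin{pmatrix}tI&\Lambda\\-\Lambda&tI\end{pmatrix}.$$
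Then $\|Q\|\le1/\eta$. The diagonal blocks are $Q_{11}=\eta(YY^T+\eta^2I)^{-1}$ and $R:=Q_{22}=\eta(Y^TY+\eta^2I)^{-1}$, and they have equal traces. For any matrix $D$ with $\|D\|\le1$, the resolvent identity shows that $n^{-1}\operatorname{tr}(DR)$ is $C/(n\eta^2)$-Lipschitz in $G$ for the Frobenius norm.

Let $E_{ij}=e_ie_{n+j}^T-e_{n+j}e_i^T$, with $e_1,\dots,e_{2n}$ the standard basis. Then $I=B_\eta Q-\sum_{i,j}W_{ij}E_{ij}Q$ and $\partial Q/\partial W_{ij}=QE_{ij}Q$. Direct multiplication gives
$$\sum_{i,j}E_{ij}QE_{ij}=-(\operatorname{tr}R)I+\begin{pmatrix}0&Q_{21}^T\\Q_{12}^T&0\end{pmatrix}.$$
Integration by parts therefore yields, with an error in operator norm,
$$I=B_\eta\mathbb EQ+\sigma^2\mathbb E[(n^{-1}\operatorname{tr}R)Q]+O(n^{-1}\eta^{-2}).$$
Put $\beta=\eta+\sigma^2n^{-1}\mathbb E\operatorname{tr}R\ge\eta$. The Poincaré inequality gives $I=B_\beta\mathbb EQ+O(n^{-1}\eta^{-3})$. As $\|B_\beta^{-1}\|\le1/\eta$, we obtain
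$$\|\mathbb EQ-B_\beta^{-1}\|\le Cn^{-1}\eta^{-4}=C\eta^6. \tag{7}$$
Both diagonal blocks of $B_\beta^{-1}$ equal $\beta(\beta^2I+\Lambda^2)^{-1}$.

*Uniformity.* For a diagonal sign matrix $D$, the quantity $n^{-1}\operatorname{tr}D(R-\mathbb ER)$ exceeds $\eta$ with probability at most $2\exp(-cn^2\eta^6)=2\exp(-cn^{7/5})$. Take a union bound over the $2^n$ sign matrices and a grid of mesh $1/n$ in $[1/L,L]^n$. The grid has $\exp(O(n\log n))$ points. Passing to a nearest grid point changes $R$ and $\mathbb ER$ by at most $1/(n\eta^2)$. So, with the stated probability, $\Omega$ holds and
$$\frac1n\sum_j\Big|R_{jj}-\frac{\beta}{\beta^2+\lambda_j^2}\Big|\le3\eta\qquad\text{for all }\lambda. \tag{8}$$

*The value of $\beta$.* Let $F(t)=\sigma^2n^{-1}\sum_j(t+\lambda_j^2)^{-1}$. The hypothesis says $|F(\tau)-1|\le\eta$. By (7) and the definition of $\beta$,
$$\eta/2\le\beta(1-F(\beta^2))\le2\eta .$$
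On the other hand,
$$1-F(\beta^2)\le\eta+F(0)-F(\beta^2)\le\eta+\sigma^2L^4\beta^2 .$$
Thus $\eta/2\le\beta\eta+\sigma^2L^4\beta^3$, which forces $\beta\ge cL^{-2}\eta^{1/3}$. It follows that
$$|F(\beta^2)-F(\tau)|\le\eta+2\eta/\beta\le CL^2\eta^{2/3}. \tag{9}$$

*The direction.* The differences $(\beta^2+\lambda_j^2)^{-1}-a_j^2$ all have the same sign. Hence (8) and (9) give
$$\frac1n\sum_j|R_{jj}/\beta-a_j^2|\le CL^2\eta^{2/3}.$$
Set $y_j=(R_{jj}/\beta)^{1/2}g_j$, so that $y\sim N(0,R/\beta)$. The last inequality implies $\mathbb E_g\|y-ag\|^2\le CL^2\eta^{2/3}$. Moreover,
$$\mathbb E_g\|Yy\|^2=\frac{\operatorname{tr}(Y^TYR)}{n\beta}\le\frac\eta\beta\le CL^2\eta^{2/3}.$$
Since $\|Y\|\le L+3\sigma$, the lemma follows. ∎

**Lemma 4** With probability at least $1-\gamma^{-C}n^{-1/15}$, we have $\|\rho^N\|\le C\gamma$.

**Proof** For $k\ge K$, put $\tilde\lambda^k=\sqrt{\psi_k}\lambda_k(h^k)$ and $\tilde a^k=a_k(h^k)/\sqrt{\psi_k}$. By (4), either $\psi_k=1$, or $\tau_k=0$ and $b_k\equiv1$. In both cases $\tilde a^k=(\tau_k+(\tilde\lambda^k)^2)^{-1/2}$ and
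$$\rho^{k+1}-\rho^k=-\delta\sqrt{\psi_k}\,Y_k(\tilde a^kg^k)-\delta(1-\sqrt{\psi_k})g^k. \tag{10}$$

The pair $(x_i^k,h_i^k)$ is the chain (3) driven by $\mathbf g_i$. By Lemma 2 and Chebyshev's inequality, the events
$$\mathcal E_k=\{|\sigma^2\|\tilde a^k\|^2-1|\le\eta\},\qquad K\le k<N,$$
all hold except with probability $\gamma^{-C}n^{-3/5}$. The entries of $\tilde\lambda^k$ lie in $[\gamma^3,\gamma^{-3}]$. Let $\mathcal E$ be the event of Lemma 3 with $L=\gamma^{-3}$.

Both $\mathcal E$ and $\mathcal E_k$ belong to $\mathcal F_k$. The first terms in (10), multiplied by $1_{\mathcal E\cap\mathcal E_k}$, are therefore martingale differences. Their sum has expected squared norm at most
$$N\delta^2\cdot CL^4\eta^{2/3}\le\gamma^{-C}n^{-1/15}.$$
By Markov's inequality, its norm is at most $\gamma$ with the stated probability.

The sum of the second terms has squared norm $n^{-1}\sum_i\Phi(\mathbf g_i)$, where
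$$\Phi=\Big(\delta\sum_{k\ge K}(1-\sqrt{\psi_k})Z_k\Big)^2.$$
By (5), $\mathbb E\Phi\le2\delta^2$ and $\mathbb E\Phi^2\le12\delta^4$. Lemma 2 bounds this norm by $2\delta$, except with probability $\gamma^{-C}n^{-4/5}$. Adding the bound of Lemma 1 finishes the proof. ∎

### 3.2 Convergence Analysis of the Algorithm

This subsection involves neither $n$ nor $W$. We construct the centering curves backwards from
$$f(h)=\max\Big\{\gamma h,\frac h{\alpha+\gamma}\Big\}.$$
For $h\ge0$ we have $\alpha f(h)-h=-\gamma f(h)$. For $h\le0$ we have $f(h)=\gamma h$ and $\alpha f(h)-h\ge0$. In particular,
$$|\min(f(h),\alpha f(h)-h)|\le\gamma(|h|+|f(h)|). \tag{11}$$

**Lemma 5** Let $u$ be Lipschitz with $\gamma\le u'\le1/\gamma$ almost everywhere, and let $\delta>0$, $\tau\ge0$. Put
$$A(h,b)=\delta^{-1}\mathbb E[Zu(h+\delta bZ)]=b\,\mathbb Eu'(h+\delta bZ).$$
For each $h$ there is a unique $b(h)\in(0,1]$ with $b^2+\tau A(h,b)^2=1$. The function $\tilde u(h)=\mathbb Eu(h+\delta b(h)Z)$ is continuously differentiable, and
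$$\gamma\le\tilde u'(h)\le\mathbb Eu'(h+\delta b(h)Z)\le1/\gamma .$$

**Proof** Write $u'$ for $u'(h+\delta bZ)$. The function $A$ is smooth for $b>0$, with $\partial_bA=\mathbb E[Z^2u']>0$ and $\partial_hA=\delta^{-1}\mathbb E[Zu']$. So $b^2+\tau A^2$ increases strictly from $0$, and it is at least $1$ at $b=1$. This gives $b(h)$. Implicit differentiation yields
$$\delta b'=-\frac{\tau A\,\mathbb E[Zu']}{b+\tau A\,\mathbb E[Z^2u']},\qquad \tilde u'=\mathbb Eu'-\frac{\tau A\,(\mathbb E[Zu'])^2}{b+\tau A\,\mathbb E[Z^2u']}.$$
The upper bound is now clear. For the lower bound,
$$\tilde u'\ge\mathbb Eu'-\frac{(\mathbb E[Zu'])^2}{\mathbb E[Z^2u']}=\min_{t\in\mathbb R}\mathbb E[(1+tZ)^2u']\ge\gamma.\qquad∎$$

For the moment, regard $\tau=(\tau_k)\in[0,\sigma^2]^N$, $T>0$ and $H_0$ as free parameters, and put $\delta=\sqrt{T/N}$. Start from $u_N=f$. Apply Lemma 5 to $u_{k+1}$ and $\tau_k$, and call the resulting functions $b_k$ and $u_k$. Set $a_k(h)=A(h,b_k(h))$ and $\lambda_k=b_k/a_k$. Then $\lambda_k$ takes values in $[\gamma,1/\gamma]$, and $a_k=(\tau_k+\lambda_k^2)^{-1/2}$.

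Run the chain (3) from $X_0=\bar x:=u_0(H_0)$, and put $\psi_k=\sigma^2\mathbb Ea_k(H_k)^2$. At this stage $\psi_k$ may exceed $1$. The sequence $u_k(H_k)$ is a martingale, so $\bar x=\mathbb Ef(H_N)$.

The functions $u_k,a_k,b_k$ are jointly continuous in their argument and the parameters. This follows by backward induction from dominated convergence and the uniqueness of $b_k$. Consequently $\bar x$ and $\psi_k$ are continuous in the parameters.

**Lemma 6** For every choice of the parameters, $\mathbb E\lambda_k(H_k)^{-2}$ is nondecreasing in $k$, and
$$\mathbb E(X_N-f(H_N))^2\le T\gamma^2 .$$

**Proof** Let $U_k=u_k'(H_k)$ and $P_k=1/\lambda_k(H_k)$. By Lemma 5,
$$0<U_k\le P_k=\mathbb E[U_{k+1}\mid Z_0,\dots,Z_{k-1}].$$
Hence $\mathbb EU_k^2\le\mathbb EP_k^2\le\mathbb EU_{k+1}^2$, which proves the first assertion.

The difference $f(H_N)-X_N$ is the sum of the martingale differences
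$$u_{k+1}(H_{k+1})-u_k(H_k)-\delta a_k(H_k)Z_k .$$
The derivative of the $k$th term with respect to $Z_k$ is $\delta b_k(H_k)(U_{k+1}-P_k)$. By the Poincaré inequality, the second moment of this term is at most
$$\delta^2(\mathbb EU_{k+1}^2-\mathbb EP_k^2)\le\delta^2(\mathbb EU_{k+1}^2-\mathbb EU_k^2).$$
These bounds sum to at most $\delta^2/(\alpha+\gamma)^2\le T\gamma^2$. ∎

**Theorem 1** In Models A and B there are constants $C_0$ and $\gamma_0$ such that an admissible schedule exists for every $\gamma\le\gamma_0$. Its functions $\lambda_k$ can be chosen piecewise linear with finitely many pieces.

**Proof** *A fixed-point principle.* Suppose that $T$ and $H_0$ depend continuously on $\tau$ and on a parameter $t\in[t_0,t_1]$. Let $\Theta(\tau,t)$ be continuous, positive for $t=t_0$ and negative for $t=t_1$. Map $(\tau,t)$ to the projection of $((\tau_k+\psi_k-1)_k,\ t+\Theta)$ onto $[0,\sigma^2]^N\times[t_0,t_1]$. By Brouwer's theorem, this map has a fixed point.

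At the fixed point, $\Theta=0$. If $\psi_k>1$, then $\tau_k=\sigma^2$, which gives the contradiction $\psi_k=\mathbb E(1-b_k(H_k)^2)<1$. If $\psi_k<1$, then $\tau_k=0$. So
$$\Theta=0,\qquad\psi_k\le1,\qquad\tau_k(1-\psi_k)=0. \tag{12}$$
In particular, $\tau_k$ is the number prescribed in Section 2.

We apply this principle to each model, writing
$$D=\delta\Big(\sum_k(1-\psi_k)_+\Big)^{1/2}\le\sqrt T .$$

*Model A.* Take $t=T$ and $\Theta=\sigma(1-\bar x)-D$. Determine $H_0$ from (1), that is, from $H_0=\alpha-1-m(u_0(H_0)-1)$. Since $u_0$ is increasing and $m\ge0$, the solution is unique and continuous in the parameters.

We have $|u_0-f|\le\sqrt T/\gamma$. As $T\to0$, the number $\bar x$ therefore tends, uniformly in $\tau$, to the solution of $x=f(\alpha-1-m(x-1))$. That solution is less than $1$, because $f(\alpha-1)<1$. Hence $\Theta>0$ at some small $T=t_0>0$, which may depend on $\gamma$.

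Next we find $t_1$, independent of $\gamma$, such that $\bar x>1$ at $T=t_1$. This gives $\Theta<0$. We take $\gamma_0$ so small in terms of $t_1$ that $\gamma\sqrt{t_1}\le1$ and $\delta\le1$. The constants in the following argument do not depend on $t_1$.

Suppose that $\bar x\le1$. Then $H_0\ge-1$ and $\bar x\ge\gamma H_0\ge-1$, so $|H_0|\le C$. From $f(h)\ge-\gamma|h|$ we get
$$\mathbb E|f(H_N)|\le1+2\gamma\,\mathbb E|H_N|\le C .$$
The variable $\alpha f(H_N)-H_N$ has bounded mean and is at least $-\gamma|f(H_N)|$, so its absolute mean is also bounded. Put $S_k=\alpha X_k-H_k$. Lemma 6 and the martingale property now give
$$\mathbb E(|X_k|+|S_k|)\le C_1\qquad\text{for all }k .$$

The increments of $X_k$ and $S_k$ are $\delta a_kZ_k$ and $\delta(\alpha a_k-b_k)Z_k$. Since $1\le b_k+\sigma a_k$,
$$\max(a_k,|\alpha a_k-b_k|)\ge(1+\alpha+\sigma)^{-1}.$$
Let $\omega(y)=\sqrt{1+y^2}$. The quantity $\mathbb E\omega(y+vZ)-\omega(y)$ is nonnegative and nondecreasing in $|v|$. It is at least $cv^2$ when $|y|\le2C_1$ and $|v|\le1$. At each step, $|X_k|+|S_k|\le2C_1$ with probability at least $1/2$. So $\mathbb E[\omega(X_k)+\omega(S_k)]$ grows by at least $c\delta^2$ per step, and it never exceeds $2+C_1$. Thus $ct_1\le2+C_1$, which is false for large $t_1$.

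We obtain (12) with $T\le t_1$. Then $|\bar x-1|\le\sqrt T/\sigma$, and so $|H_0|\le C$.

*Model B.* Take $T=1$, $t=H_0\in[-B,B]$ and $\Theta=D-\sigma\bar x$. We enforce (1) at the end. At $H_0=B$ we have $\bar x\ge B/(\alpha+1)$, so $\Theta<0$ for large $B$.

By Lemma 6,
$$(\mathbb EX_N^2)^{1/2}\le\alpha^{-1}\big(\mathbb E(H_N)_+^2\big)^{1/2}+\gamma(B+2). \tag{13}$$
Since $b_k\le1$, we have $\mathbb E\exp(y(H_N-H_0))\le\exp(y^2/2)$ for all real $y$. Choose $B$ so large that the first term on the right of (13) is below $1/(2\sigma)$ when $H_0=-B$. Then choose $\gamma_0$ so that the second term is below $1/(2\sigma)$. At $H_0=-B$ this gives
$$\sigma^2\bar x^2+\delta^2\sum_k\psi_k=\sigma^2\mathbb EX_N^2<1=N\delta^2,$$
and hence $\Theta>0$. We again obtain (12).

At this fixed point $\sigma^2\mathbb EX_N^2=1$, so (13) gives $\mathbb E(H_N)_+^2\ge\alpha^2/(4\sigma^2)$. The fourth moment of $H_N$ is bounded, so Hölder's inequality bounds $\mathbb E(H_N)_+$ from below. For small $\gamma_0$ it follows that $\bar x=\mathbb Ef(H_N)\ge c_1>0$. Both $B$ and $c_1$ depend only on $\alpha$ and $\sigma$.

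Define $m_0=(B+1)/c_1$. For $m\ge m_0$, the number $\varrho=(H_0+m\bar x)^{-1}$ lies in $(0,1]$. Multiply $\delta,\bar x,H_0$ by $\varrho$ and replace $\lambda_k(h)$ by $\lambda_k(h/\varrho)$. This multiplies the chain by $\varrho$, leaves $\tau_k$ and $\psi_k$ unchanged, and makes (1) hold. It preserves (S1) and (S2), so we may check these before rescaling.

*Admissibility.* In both models, (12) gives $v_N=0$. If $v_k>0$, then $\psi_j<1$ for some $j\ge k$, and $\tau_j=0$. By Lemma 6,
$$\psi_k\le\sigma^2\mathbb E\lambda_k(H_k)^{-2}\le\sigma^2\mathbb E\lambda_j(H_j)^{-2}=\psi_j<1 .$$
This proves (S1). The numbers $T,\bar x,H_0$ are bounded, and so are $\mathbb EX_N^2\le\bar x^2+T/\sigma^2$ and $\mathbb EH_N^2\le H_0^2+T$. Lemma 6 and (11) now give (S2) for a suitable $C_0$.

Finally, approximate each $\lambda_k$ locally uniformly by piecewise linear functions with finitely many pieces and values in $[\gamma,1/\gamma]$. By induction on $k$, the resulting $\tau_k,\psi_k,v_k$ converge, and $X_k,H_k$ converge in $L^2$. Conditions (S1) and (S2) are open, so they hold for a sufficiently fine approximation. ∎

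### 3.3 Complexity Analysis of the Algorithm

We count real arithmetic operations, comparisons, square roots and Gaussian samples at unit cost. The schedule of Theorem 1, together with its numbers $\tau_k$ and $\psi_k$, is a finite table that depends only on $\gamma,\alpha,\sigma,m$.

**Theorem 2** Consider Model A or Model B, and let $0<\varepsilon<1$. There is a schedule with
$$N\le C\varepsilon^{-2}(\alpha+\varepsilon)^{-2}$$
such that, with probability at least $1-C\varepsilon^{-C}n^{-1/15}$, the output $x$ of Algorithm 1 satisfies
$$\|x\|\le C,\qquad\|\min(x,Mx+q)\|\le\varepsilon .$$
The probability is over $G$ and the draws of the algorithm. Each iteration needs $O(n^3)$ operations and $n$ evaluations of a tabulated function.

**Proof** Use Theorem 1 with $\gamma=c\varepsilon$. The fourth moments of $X_N$ and $H_N$ are at most $\gamma^{-C}$. Apply Lemma 2 to the three functions $X_N$, $X_N^2$ and $\min(X_N,\alpha X_N-H_N)^2$. By (S2), except with probability $\gamma^{-C}n^{-4/5}$,
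$$|\langle e,x\rangle-\bar x|\le\gamma,\qquad\|x\|\le C,\qquad\|\min(x,\alpha x-h^N)\|\le C\gamma .$$
Equation (2) reads
$$Mx+q=\alpha x-h^N-\rho^N+m(\langle e,x\rangle-\bar x)e .$$
By Lemma 4, $\|\min(x,Mx+q)\|\le C\gamma$ with the stated probability. This is at most $\varepsilon$ if $c$ is small. The cost of an iteration is dominated by forming, inverting and factoring $Y_k^TY_k+\eta^2I$. ∎

In Model A we can also restore exact feasibility. Let $\mathcal P=\{x:x\ge0,\ Mx+q\ge0\}$. Inequality (14) below is a known Kashin-type estimate (see Ref. [25]), whose short proof we include.

**Lemma 7** In Model A, with probability at least $1-Ce^{-cn}$, every $x$ with $\epsilon:=\|\min(x,Mx+q)\|\le c$ satisfies
$$\min_{y\in\mathcal P}\|x-y\|\le C\epsilon(1+\|x\|).$$

**Proof** For fixed $z$ with $\|z\|=1$ we have $W^Tz\sim N(0,\sigma^2I)$. So $\|W^Tz\|_1\ge\sigma/2$ except with probability $2e^{-n/25}$. For a small absolute constant $\nu>0$ and large $n$, the unit vectors with at most $\lceil\nu n\rceil$ nonzero entries have a $1/12$-net of size at most $e^{n/50}$. With the stated probability, $\Omega$ holds and all such vectors satisfy $\|W^Tz\|_1\ge\sigma/4$.

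Removing the $\lceil\nu n\rceil$ entries of largest modulus from any $z$ leaves a vector of norm at most $\|z\|_1/\sqrt\nu$. Also $\|W^Tz\|_1\le\|M^Tz\|_1+(\alpha+m)\|z\|_1$. Therefore
$$\|z\|\le C(\|z\|_1+\|M^Tz\|_1)\qquad\text{for all }z. \tag{14}$$

Let $s=Mx+q$. The negative parts of $x$ and $s$ have norm at most $\epsilon$. For $t\in[0,1]$ put $x'=(1-t)x+te$, so that $s':=Mx'+q=(1-t)s+te$. Let $\hat x$ be the projection of $x'$ onto $\mathcal P$, and let $d=\|\hat x-x'\|$. The optimality conditions give $y,z\ge0$ with
$$\hat x-x'=y+M^Tz,\qquad\langle y,\hat x\rangle=\langle z,M\hat x+q\rangle=0 .$$
Hence
$$d^2=-\langle y,x'\rangle-\langle z,s'\rangle\le\epsilon(\|y\|+\|z\|)-t(\|y\|_1+\|z\|_1).$$
We have $\|M^Tz\|_1\le d+\|y\|_1$ and $\|y\|\le d+C\|z\|$. With (14), these give
$$\|y\|+\|z\|\le C_2(d+\|y\|_1+\|z\|_1).$$
Take $t=C_2\epsilon\le1$. Then $d\le C_2\epsilon$, and $\|\hat x-x\|\le d+t\|x-e\|$ gives the result. ∎

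**Theorem 3** Let $\alpha\ge0$, $m\ge0$ and $\sigma>0$ be arbitrary constants, let $q=e-Me$, and let $0<\varepsilon<1$. With probability at least $1-C\varepsilon^{-C}n^{-1/15}$, at most $C\varepsilon^{-2}(\alpha+\varepsilon)^{-2}$ iterations of Algorithm 1 and one approximate projection onto $\mathcal P$ produce a pair with
$$\hat s=M\hat x+q,\qquad\hat x\ge0,\quad\hat s\ge0,\qquad\hat x^T\hat s\le\varepsilon n .$$
For fixed $\varepsilon$, the total number of operations is polynomial in $n$.

**Proof** Apply Theorem 2 with accuracy $\varepsilon'=c\varepsilon$. Compute $\hat x\in\mathcal P$ whose distance from $x$ is within $\varepsilon'$ of the minimum. This is a convex quadratic program. On $\Omega$, its feasible set contains a Euclidean ball of radius $c$ about $e$, and its minimizer has Euclidean norm at most $C\sqrt n$. A barrier method [26] therefore finds $\hat x$ in polynomially many operations.

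By Lemma 7, $\|\hat x-x\|\le C\varepsilon'$. Consequently $\|\min(\hat x,\hat s)\|\le C\varepsilon'$ and $\|\hat x\|+\|\hat s\|\le C$. For small $c$,
$$\langle\hat x,\hat s\rangle=\langle\min(\hat x,\hat s),\max(\hat x,\hat s)\rangle\le C\varepsilon'\le\varepsilon.\qquad∎$$

The accuracy may depend on $n$. Taking $\varepsilon=n^{-c}$ shows that, with probability tending to one, Model A has a feasible point with gap at most $n^{1-c}$.

## 4 Examples

The following comparisons are analytic. No numerical experiments were run.

**Example 1** Take Model A with $m=0$ and $\sigma>\alpha$. The largest real eigenvalue of $G/\sqrt n$ tends to $1$ in probability [27]. With probability tending to one, $M$ therefore has a negative real eigenvalue. It is then not a $P_0$-matrix, and it is not $P_*(\kappa)$ for any $\kappa$. Theorem 3 applies nevertheless. It needs $O(\varepsilon^{-2})$ iterations if $\alpha>0$, and $O(\varepsilon^{-4})$ for the pure Gaussian matrix.

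**Example 2** Take Model A with $m=0$ and $\sigma>1+\alpha$. Fix any AET function $\phi$ with $\phi'>0$ and any constant update $\theta\in(0,1)$, such as the value $0.1$ used in Example 4 of Ref. [5]. We show that, with probability tending to one, the full-Newton step from $(e,e)$ towards $\mu=1-\theta$ is infeasible.

The step satisfies $\Delta x+\Delta s=pe$, where $p=\mu(\phi(1)-\phi(1/\mu))/\phi'(1/\mu)<0$. Thus $\Delta x=pY^{-1}e$ with $Y=(1+\alpha)I-W$. Feasibility would force $|\Delta x_i|\le1$ for all $i$.

Use the proof of Lemma 3 with $\lambda=(1+\alpha)e$ and $\tau=\sigma^2-(1+\alpha)^2>0$. By (9), $\beta^2\to\tau$. The quantity $J=\langle e,Q_{11}e\rangle$ is $C\eta^{-2}n^{-1/2}$-Lipschitz in $G$, so (7) shows that $J\to\sqrt\tau/\sigma^2$ in probability. Hence
$$\|\Delta x\|^2=p^2\langle e,(YY^T)^{-1}e\rangle\ge p^2J/\eta\longrightarrow\infty$$
in probability. The small singular values that defeat this step are the ones from which Algorithm 1 takes its direction.

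**Example 3** Take Model B with $\alpha=1$. This is the competitive Lotka–Volterra model, and $\sigma$ may exceed $\sqrt2$. Let $x$ be the output in Theorem 2, and put $s=Mx-e$ and $y=\min(x,s)$. The pair $(x-y,s-y)$ is nonnegative and complementary. It solves (P) exactly for the vector $q'=-e+(M-I)y$, and $\|q'+e\|\le C\varepsilon$ on $\Omega$. So the algorithm finds an exact uninvadable equilibrium for growth rates within root mean square distance $C\varepsilon$ of the given ones.

## 5 Conclusion

For Gaussian LCPs with the strictly feasible point $(e,e)$, the $P_*(\kappa)$ property is not needed to reduce the gap by any fixed factor in polynomial time, with high probability. When the Newton matrix becomes nearly singular, its near-null vectors provide a search direction. The centering curves can be chosen so that these steps lead to approximate complementarity.

Three questions remain open. The first is whether exact solutions, or accuracy $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$, can be reached for all $\sigma$. The second is whether the schedule can be computed in time polynomial in $1/\varepsilon$. The third is whether the results extend to non-Gaussian entries.
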